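# Sparsity against conditioning in expansions of diffusion bridges

Claude

*Autonomous unpublished manuscript*

### Abstract

The Zig-Zag sampler for one-dimensional diffusion bridges of Bierkens, Grazzi, van der Meulen and Schauer rests on two properties of the Faber–Schauder basis. The coefficients of a Brownian bridge are independent, and only $\log_2(M+1)$ of the $M$ basis functions overlap at any time. We determine how much of the first property must be given up to improve the second. Among all linear expansions of piecewise linear paths on a uniform dyadic mesh in which at most $k$ functions overlap, the least condition number of the Brownian precision matrix is $M^{4/k}$, up to a factor polynomial in $k$. No assumption is made on the shape or the supports of the functions.

We then fix the horizon and a smooth drift $b$ for which $b^2+b'$ and its first two derivatives are bounded, and consider stationary runs long enough to average every observable. The local Zig-Zag algorithm needs order $M\log M$ clock updates for every basis and all speeds. For the fully local algorithm, a new basis with level-dependent speeds and refreshment has overlap $O(\log\log M)$ and needs only $O(M)$ events. No basis achieves this with overlap of smaller order.

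***Keywords:*** *diffusion bridge, Faber–Schauder basis, dependency graph, sparse preconditioning, local Zig-Zag sampler, lower bounds*

## 1 Introduction

Consider the diffusion $dX_t=b(X_t)\,dt+dW_t$ on $[0,T]$, conditioned on both end points. Bierkens et al. (2021) expand its path in the first $M=2^{N+1}-1$ Faber–Schauder functions and sample the coefficients with a Zig-Zag process. Their *local* algorithm redraws, after each event, only the clocks of neighbouring coefficients in the dependency graph. Their *fully local* algorithm also replaces a path integral by one evaluation of the path at a random time. This evaluation reads $N+1$ coefficients, the number of basis functions that overlap there.

A sparser basis would make each event cheaper. The nodal basis has overlap two, but its precision matrix has condition number of order $M^2$. We ask what is possible between these extremes. We also ask whether poor conditioning can be repaired by tuning the velocities, a choice that Bierkens et al. (2021, Section 7) leave open.

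Later work changed the dynamics (Bierkens et al. 2020) or tuned the speeds in a given basis (Dobson and Bierkens 2023). Bierkens, Kamatani and Roberts (2023) found that the Zig-Zag process becomes diffusive on ill-conditioned Gaussian targets of fixed dimension; Bierkens (2026) surveys such scaling results. These results do not compare all bases.

The case of exactly independent coefficients is known. Cheon and Shader (2000) proved that Haar matrices are the sparsest orthogonal matrices with a full column, so no such basis has smaller mean overlap than the Faber–Schauder basis. For correlated coefficients, the question concerns factorized sparse approximate inverses (Kolotilina and Yeremin 1993) of the one-dimensional Laplacian, with a free sparsity pattern. Multilevel theory gives sharp estimates for particular bases (Yserentant 1986; Oswald 1994). Kelner et al. (2021) construct sparse factorizations on graphs of small treewidth, and precision matrices that resist sparse preconditioning on graphs of large treewidth. We know of no earlier determination of the trade-off on a path.

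### 1.1 Approach

A hierarchy of hat functions with condition number $\kappa$ spends two overlapping functions to gain a factor $\sqrt\kappa$ in scale. This suggests $M\approx\kappa^{k/4}$. An eigenvalue count shows only that *one* function is needed for each factor $\sqrt\kappa$. On average one does suffice, since trapezoids with short ramps rarely overlap. The sharp bound must therefore come from the few places where one function hands over to the next.

A short handover costs energy. At a long handover the two functions involved cannot reproduce an affine function, and their error must be represented by the remaining $k-2$. This gives an induction in steps of two.

### 1.2 Contributions of the paper

All results concern linear expansions on the uniform dyadic mesh.

(a) The least condition number at overlap $k\ge2$ lies between $(100k)^{-10}M^{4/k}$ and $144M^{4/k}$ (Theorem 3.1). The same holds if $k$ bounds the clique number of the dependency graph. The lower bound also covers redundant expansions.

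(b) For fixed $\delta>0$ and large $M$, condition number $M^\delta$ requires and permits overlap $4/\delta+O(1)$. The corresponding mean overlap is $2/\delta+O(1)$ (Theorem 4.2).

(c) Theorems 5.2 and 5.3 concern the sampler. They assume a fixed horizon, a smooth drift with $b^2+b'$ and two of its derivatives bounded, and stationary runs that average every observable. The lower bounds hold for all bases, speeds and unbiased gradient estimators. The upper bounds use subsampling and refreshment.

| Quantity | Optimal order |
|---|---|
| Flips of the busiest coefficient, at fixed overlap $k$ | $M^{4/k}$, up to a factor $\log M$ |
| Clock updates in the local algorithm | $M\log M$ |
| Overlap compatible with $O(M)$ flips in total | $\log\log M$ |

### 1.3 Outline

Section 2 fixes notation. Section 3 proves the main theorem and Section 4 treats the mean overlap. Section 5 turns to the sampler, and Section 6 lists some open questions. Two auxiliary facts are proved in the appendices.

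## 2 Preliminaries

### 2.1 Expansions and their dependency graphs

Let $n=2^{N+1}\ge4$ and $M=n-1$. Until Section 5 we measure time in units of the mesh width. The *nodes* are then $0,\dots,n$ and the *cells* are the segments $[t-1,t]$. An *interval* $J$ is a set of consecutive nodes, and $|J|$ is its cardinality.

Let $\mathcal V$ be the space of continuous functions that are affine on each cell and vanish at $0$ and $n$. The *energy* of $f\in\mathcal V$ is
$$E(f)=\sum_{t=1}^n\big(f(t)-f(t-1)\big)^2 .$$
We write $E(f,g)$ for the associated inner product and $E_J(f)$ for the sum over cells with both ends in $J$. By the Cauchy–Schwarz inequality,
$$\big(f(t)-f(t')\big)^2\le|t-t'|\,E_J(f),\qquad t,t'\in J. \tag{1}$$

**Definition 2.1.** An *expansion* is a finite family $\Phi=(\varphi_i)$ of non-zero functions spanning $\mathcal V$. Let $S_i$ be the set of nodes where $\varphi_i\neq0$. We call $\varphi_i$ *active* on a cell if it does not vanish identically there. The *overlap* is the largest number of functions active on one cell, and the *mean overlap* $\bar k$ is the average of this number over the cells.

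The *dependency graph* joins two indices if their functions are active on a common cell. Let $N_i$ consist of $i$ and its neighbours. The overlap is at most the clique number of this graph, with equality when the supports are intervals. Appendix B shows that the graph records exactly which coefficients interact, whenever $b^2+b'$ is smooth and not a polynomial.

Put $K=(E(\varphi_i,\varphi_j))_{i,j}$. If $\Phi$ is a basis, $K$ is the precision matrix of the coefficients of a Brownian bridge. The *condition number* $\kappa(\Phi)$ is the ratio of the largest to the smallest non-zero eigenvalue of $K$.

The non-zero eigenvalues of $K$ are those of the operator
$$Gf=\sum_iE(f,\varphi_i)\varphi_i$$
on $(\mathcal V,E)$. Call $\Phi$ *normalised* if $E(\varphi_i)=1$ for all $i$. Since $E(\varphi_i)\le\lambda_{\max}(K)$, normalising $\Phi$ gives an expansion whose non-zero eigenvalues are all at least $1/\kappa(\Phi)$. For a normalised family, $\lambda_{\max}(K)$ is at most the overlap, by Cauchy–Schwarz on each cell.

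### 2.2 Hierarchies of hat functions

Let $n=h_0\ge h_1\ge\dots\ge h_m$ be powers of two. *Level* $l$ consists of the normalised hat functions of half-width $h_l$ centred at the multiples of $h_l$ that are not multiples of $h_{l-1}$. Each level has overlap at most two. The levels are $E$-orthogonal to each other and to every function that vanishes at the multiples of $h_m$.

If $\beta=h_{l-1}/h_l\ge2$, the matrix $K$ of level $l$ consists of tridiagonal blocks with eigenvalues
$$1-\cos(\pi j/\beta)\in[4/\beta^2,\,2],\qquad 1\le j<\beta. \tag{2}$$
For $h_m=1$ the levels form a basis. The Faber–Schauder basis is the case in which every ratio $\beta$ equals two.

## 3 Conditioning of expansions with small overlap

**Theorem 3.1.** *Let $k\ge2$.*

*(a) Every expansion with overlap at most $k$ satisfies*
$$\kappa(\Phi)\ge(100k)^{-10}M^{4/k}.$$
*More generally, let $\Phi$ be normalised with overlap at most $k$, let $\kappa\ge1$, and suppose that at most $r$ non-zero eigenvalues of $K$ are below $1/\kappa$. Then $\kappa\ge(100(k+r))^{-10}M^{4/k}$.*

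*(b) There is a normalised basis with interval supports, overlap at most $k$, $\lambda_{\min}(K)\ge n^{-4/k}/12$ and $\kappa(\Phi)\le144M^{4/k}$.*

### 3.1 The construction

The construction combines two standard multilevel ingredients: hat functions and a piecewise constant coarse space.

*Proof of Theorem 3.1(b).* Write $k=2m$ or $k=2m+3$. Take the $m$ levels of Section 2.2 with $h_l$ the largest power of two not exceeding $n^{1-2l/k}$. All ratios are at most $2n^{2/k}$, so by (2) the eigenvalues lie in $[n^{-4/k},2]$. For even $k$ we have $h_m=1$, which finishes the proof.

For odd $k$ we have $h:=h_m\le n^{3/k}$. Split the nodes strictly between two consecutive multiples of $h$ into at most $2h^{1/3}$ intervals $R$, each of at most $2h^{2/3}$ nodes. Let $t_R=\min R$. Add to the family the indicator of each $R$ and of each node of $R\setminus\{t_R\}$. These functions have energy two and overlap at most three.

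A function $f$ supported on these nodes has the expansion
$$f=\sum_R\Big(f(t_R)\mathbf 1_R+\sum_{t\in R\setminus\{t_R\}}\big(f(t)-f(t_R)\big)\mathbf 1_{\{t\}}\Big).$$
By (1), the energies of the terms add up to at most $(4+8)h^{4/3}E(f)$. After normalisation, this block of $K$ therefore has eigenvalues in $[n^{-4/k}/12,\,3]$. Finally, $36n^{4/k}\le144M^{4/k}$. ∎

### 3.2 Reproducing affine functions

By Section 2.1, it suffices to prove the second statement of (a). Put $q=k+r$.

Let $\mathcal H$ be spanned by the eigenvectors of $G$ with eigenvalue at least $1/\kappa$. It has codimension at most $r$. The formula $f_i=E(G^{-1}f,\varphi_i)\varphi_i$ defines a linear map on $\mathcal H$ with
$$f=\sum_if_i,\qquad f_i\in\mathbb R\varphi_i,\qquad\sum_iE(f_i)\le\kappa E(f). \tag{3}$$

Now replace each $\varphi_i$ by its restrictions to the maximal intervals in $S_i$. No two of these pieces are active on the same cell. The overlap, the spanning property and (3) are therefore preserved. From here on **every $S_i$ is an interval**, and we use only these three properties.

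The next lemma allows us to discard any $k$ functions on a substantial part of any interval.

**Lemma 3.2.** *Let $F$ be a set of at most $k$ indices and $J\subset\{1,\dots,M\}$ an interval with $|J|\ge8q$. There are an interval $J'\subset J$ with $|J'|\ge|J|/(8q)$ and a linear map $y\mapsto(y_i)_{i\notin F}$, defined on affine functions, such that $y_i\in\mathbb R\varphi_i$ and*
$$\sum_{i\notin F}y_i=y\ \text{ on }J',\qquad\sum_{i\notin F}E(y_i)\le\frac{24\kappa}{|J'|}\max_{J'}y^2 .$$

*Proof.* Let $m=\lfloor|J|/(8q)\rfloor$ and choose $2q$ disjoint intervals of $3m+1$ nodes in $J$. On each, consider the functions that vanish at its ends and outside it, and are affine on each third. Such a function is determined by its two inner values $v\in\mathbb R^2$ and has energy at most $3|v|^2/m$. We identify sums $f$ of these functions with vectors $x\in(\mathbb R^2)^{2q}$.

The conditions $f\in\mathcal H$ and $f_i=0$ for $i\in F$ define a subspace of codimension at most $q$. Let $P$ be the orthogonal projection onto it. Since $\operatorname{tr}(I-P)\le q$, some $2\times2$ diagonal block satisfies $\operatorname{tr}(I-P_{aa})\le1/2$. Hence $P_{aa}\succeq I/2$.

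Let $J'$ be the middle third of the $a$-th interval, so that $|J'|=m+1\le2m$. Let $v$ be the values of $y$ at the ends of $J'$. With $\iota_a$ the inclusion of the $a$-th block, put $x=P\iota_aP_{aa}^{-1}v$. The $a$-th block of $x$ is $v$, and
$$|x|^2=v^\top P_{aa}^{-1}v\le2|v|^2.$$
The corresponding $f$ equals $y$ on $J'$ and has energy at most $12\max_{J'}y^2/m$. Take $y_i=f_i$ and apply (3). ∎

### 3.3 Proof of the lower bound

For a set $F$ of indices let $S_F=\bigcap_{i\in F}S_i$, with $S_\emptyset=\{1,\dots,M\}$. For $0\le j\le k$ define
$$L_j=\max\{|S_F|:|F|=k-j\},$$
where an empty maximum is zero. Thus $L_j$ is the longest stretch on which $k-j$ fixed functions are present, and $L_k=M$. Set
$$D=100q,\qquad\rho=D^2\kappa^{1/4},\qquad\ell_j=D\rho^{\,j}.$$

We first show that
$$L_0\le L_1\le2k\le\ell_0. \tag{4}$$
Let $|F|=k-1$ and $J=S_F$. The non-empty sets $S_i\cap J$ with $i\notin F$ are disjoint and non-adjacent, since otherwise $k+1$ functions would be active on one cell. There are thus at most $(|J|+1)/2$ of them. The restrictions of the $\varphi_i$ span $\mathbb R^J$, so $|J|\le k-1+(|J|+1)/2$. This gives (4).

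For $2\le j\le k$ we prove two statements by induction.

**$(A_j)$** $L_j\le\ell_j$.

**$(B_j)$** Let $|F|=k-j$ and let $J\subset S_F$ be an interval with $|J|\ge D\ell_{j-1}$. Suppose that functions $g_i\in\mathbb R\varphi_i$, $i\notin F$, satisfy $\max_i|g_i(t)|\ge1$ for all $t\in J$. Then
$$\mathcal E:=\sum_{i\notin F}E_J(g_i)\ge\frac{|J|}{D^3\ell_{j-2}^2}.$$

Statement $(A_k)$ reads $M\le D^{2k+1}\kappa^{k/4}$. It gives $\kappa\ge D^{-10}M^{4/k}$, which is Theorem 3.1(a). Note that $(A_0)$ and $(A_1)$ hold by (4).

**Lemma 3.3.** *$(B_j)$ implies $(A_j)$.*

*Proof.* Suppose that $|F|=k-j$ and that $J=S_F$ has $|J|>\ell_j$. Lemma 3.2 gives $J'$ with $|J'|\ge|J|/D\ge D\ell_{j-1}$ and a decomposition $(y_i)$ of $y=1$. At most $k$ terms are non-zero at a node, so $(B_j)$ applies on $J'$ to $g_i=ky_i$. It yields
$$\frac{24k^2\kappa}{|J'|}\ge\frac{|J'|}{D^3\ell_{j-2}^2}.$$
Hence $|J|^2\le D^7\kappa\,\ell_{j-2}^2<\ell_j^2$, a contradiction. ∎

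**Lemma 3.4.** *Let $2\le j\le k$. Assume $(A_{j-1})$ and $(A_{j-2})$, and also $(B_{j-2})$ if $j\ge4$. Then $(B_j)$ holds.*

*Proof.* **Step 1: a chain of dominant functions.** Take $J'\subset J$ from Lemma 3.2. Then $|J'|\ge4\ell_{j-1}$. For $i\notin F$, let $H_i$ be the smallest interval containing $\{t\in J':|g_i(t)|\ge1\}$. These intervals cover $J'$. Since $H_i\subset S_{F\cup\{i\}}$, we have $|H_i|\le L_{j-1}\le\ell_{j-1}$.

Choose a minimal subcover and label it $H_1,\dots,H_m$ from left to right. Both end points increase strictly, consecutive intervals meet or are adjacent, and no node lies in three of them. Moreover,
$$\sum_{1<a<m}|H_a|\ge|J'|/2. \tag{5}$$
For $1<a<m$ put
$$e_a=E_J(g_{a-1})+E_J(g_a)+E_J(g_{a+1}),$$
so that $\sum_ae_a\le3\mathcal E$.

**Step 2: every handover costs energy.** Fix $1<a<m$. Write $H_a=[t_-,t_+]$, $h=|H_a|$ and $x=\max H_{a-1}$. Then
$$t_--1\le x<t_+,\qquad|g_{a-1}(x)|\ge1,\qquad|g_a(t_-)|\ge1.$$
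We claim that
$$e_a\ge1/\max(1,L_{j-2}). \tag{6}$$

If $x\notin S_a$ or $t_-\notin S_{a-1}$, then $x=t_--1$, and one of the two functions changes by at least one across a single cell. So $e_a\ge1$.

Otherwise $x$ and $t_-$ both lie in the interval $Z=S_{a-1}\cap S_a\cap J$, and $|Z|\le L_{j-2}<|J|$. Some node of $J\setminus Z$ is adjacent to $Z$. One of $g_{a-1},g_a$ vanishes there, and this node is within distance $|Z|$ of both $x$ and $t_-$. Now (1) gives (6).

Call $a$ *cheap* if
$$e_a<\frac{|H_a|}{D^2\ell_{j-2}^2}.$$
If the indices that are not cheap contribute at least $|J'|/4$ to (5), then $3\mathcal E\ge|J'|/(4D^2\ell_{j-2}^2)$. Since $|J'|\ge|J|/(8q)$, this proves $(B_j)$.

For $j=2,3$ no index is cheap. Indeed, $e_a\ge1/\ell_0$ by (4) and (6), while $h\le\ell_0$ for $j=2$ and $h\le\ell_2=\ell_1^2/\ell_0$ for $j=3$. We may therefore assume that $j\ge4$ and
$$\sum_{a\text{ cheap}}|H_a|\ge|J'|/4. \tag{7}$$

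**Step 3: an affine function that avoids $\varphi_a$.** Let $a$ be cheap. From (6) and $h\le\ell_{j-1}$ we get
$$h>D^2\ell_{j-2},\qquad1/e_a>D^2\ell_{j-3}. \tag{8}$$
Let $(y_i^0)$ and $(y_i^1)$ be the decompositions, given by Lemma 3.2, of
$$y^0(t)=1,\qquad y^1(t)=(t-\min J')/|J'|.$$
They do not depend on $a$. Put
$$c_a=\sum_{i\notin F}\big(E_{H_a}(y_i^0)+E_{H_a}(y_i^1)\big),\qquad\text{so that}\qquad\sum_ac_a\le\frac{96\kappa}{|J'|}. \tag{9}$$

Both $y_a^0$ and $y_a^1$ are multiples of $\varphi_a$. We can therefore choose $y=\nu_0y^0+\nu_1y^1$ with $\nu_0^2+\nu_1^2=1$ and $y_a=0$. Let $Y=\max_{H_a}|y|$. If $|\nu_1|\ge1/2$, then $2Y\ge(h-1)/(2|J'|)$. Otherwise $Y\ge(\sqrt3-1)/2$. In both cases
$$Y\ge h/(8|J'|). \tag{10}$$

The maximum is attained at an end of $H_a$. We treat the left end; the right end is symmetric, with $a+1$ in place of $a-1$. After a change of sign, $y(t_-)=Y$.

**Step 4: the other functions must correct the handover.** Let $w=\lfloor1/(25e_a)\rfloor$. By (8),
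$$w\ge1/(50e_a)\ge D\ell_{j-3}.$$
By (1), $g_{a-1}$ changes by at most $1/5$ over any $w$ steps in $J$. In particular $x+1\in S_{a-1}$, and hence $t_-\in S_{a-1}$.

Let $z=\max S_{a-1}$. The set $S_{a-1}\cap H_a$ has at most $\ell_{j-2}<h$ nodes, so $z<t_+$ and $z-t_-<\ell_{j-2}$. The slope of $y$ is at most $2Y/(h-1)$ in absolute value. Together with (8), this gives
$$0.9\,Y\le y\le Y\quad\text{on }[t_-,z].$$

Since $|g_{a-1}(x)|\ge1$ and $g_{a-1}(z+1)=0$, inequality (1) gives $z+1-x\ge25w$. Thus both intervals
$$I_1=[x+1,x+w],\qquad I_2=[z-w+1,z]$$
lie in $[t_-,z]$. We have $|g_{a-1}|\ge4/5$ on $I_1$ and $|g_{a-1}|\le1/5$ on $I_2$.

Write $y_{a-1}=\theta g_{a-1}$ and $F'=F\cup\{a-1,a\}$. On $J'$,
$$\sum_{i\notin F'}y_i=y-\theta g_{a-1}.$$
If $|\theta|>2Y$, the right side has modulus at least $Y/2$ throughout $I_1$. If $|\theta|\le2Y$, the same holds throughout $I_2$. Let $I$ be the interval concerned.

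Then $I\subset S_{F'}$, $|I|=w\ge D\ell_{j-3}$, and $\max_{i\notin F'}|y_i|\ge Y/(2k)$ on $I$. So $(B_{j-2})$ applies to the functions $2ky_i/Y$. Since $E_I(y_i)\le E_I(y_i^0)+E_I(y_i^1)$, it gives
$$c_a\ge\Big(\frac Y{2k}\Big)^2\frac{w}{D^3\ell_{j-4}^2}.$$
By (10) and $we_a\ge1/50$, every cheap index satisfies
$$e_ac_a\ge\frac{|H_a|^2}{12800\,k^2D^3\ell_{j-4}^2\,|J'|^2}. \tag{11}$$

**Step 5: summation.** By Cauchy–Schwarz, (7), (9) and (11),
$$3\mathcal E\cdot\frac{96\kappa}{|J'|}\ge\Big(\sum_{a\text{ cheap}}\sqrt{e_ac_a}\Big)^2\ge\frac1{204800\,k^2D^3\ell_{j-4}^2}.$$
Using $|J'|\ge|J|/(8q)$ and $5\cdot10^8q^3\le D^5$, we conclude that
$$\mathcal E\ge\frac{|J|}{D^8\kappa\,\ell_{j-4}^2}=\frac{|J|}{\ell_{j-2}^2}.$$
This proves $(B_j)$. ∎

Lemmas 3.3 and 3.4 complete the induction, and with it the proof of Theorem 3.1.

**Remark 3.5 (Matrix form).** Let $\Delta=\operatorname{tridiag}(-1,2,-1)$ have size $M$. Among invertible matrices $A$ with at most $m$ non-zero entries per row, the least condition number of $A^\top\Delta A$ is $M^{4/(m+1)}$, up to a factor polynomial in $m+1$.

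To see this, take the columns of $A$ as the expansion and put $k=m+1$. The overlap entered the lower bound only through (4) and the bound of $k$ non-zero terms at a node. Both still hold, since the spanning property now gives $L_1\le m$. Conversely, the bases of Section 3.1 have at most $k-1$ non-zero functions at each node.

## 4 The mean overlap

For $\zeta\in\mathbb R^M$ put $\langle\zeta,f\rangle=\sum_t\zeta_tf(t)$ and
$$\|\zeta\|_*^2=\sup_{f\ne0}\frac{\langle\zeta,f\rangle^2}{E(f)}=\zeta^\top\Delta^{-1}\zeta .$$
We consider normalised expansions with weights $\alpha_i\ge0$ such that
$$\|\zeta\|_*^2\le\sum_i\alpha_i^2\langle\zeta,\varphi_i\rangle^2\qquad\text{for all }\zeta. \tag{12}$$
If the non-zero eigenvalues of $K$ are at least $1/\kappa$, then (12) holds with $\alpha_i^2=\kappa$. In Section 5 the weights will be numbers of flips.

Every node of $S_i$ is within distance $|S_i|$ of a zero of $\varphi_i$. So (1) gives
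$$\sum_t\varphi_i(t)^2\le|S_i|^2. \tag{13}$$

**Lemma 4.1.** *Assume (12). For any set $B$ of indices and any $w\ge1$, the set*
$$Z=\Big\{1\le t\le M:\sum_{i\notin B,\ t\in S_i}\alpha_i^2|S_i|^2\le w^2\Big\}$$
*has at most $\pi w(|B|+1)$ elements.*

*Proof.* We may assume $m:=|Z|>|B|$. Number the nodes of $Z$ in increasing order. In the span of the first $|B|+1$ discrete sine vectors on $\{1,\dots,m\}$ there is a $\zeta\ne0$ which, placed on $Z$, is orthogonal to every $\varphi_i$ with $i\in B$.

Let $f\in\mathcal V$ interpolate $\zeta$ linearly between the nodes of $Z\cup\{0,n\}$. Gaps only lower the energy, so $E(f)\le(\pi(|B|+1)/m)^2|\zeta|^2$. Since $\langle\zeta,f\rangle=|\zeta|^2$,
$$\|\zeta\|_*\ge\frac{m|\zeta|}{\pi(|B|+1)}.$$
On the other hand, (12), (13) and Cauchy–Schwarz give
$$\|\zeta\|_*^2\le\sum_{i\notin B}\alpha_i^2|S_i|^2\sum_{t\in S_i}\zeta_t^2\le w^2|\zeta|^2 .\qquad∎$$

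**Theorem 4.2.** *Every expansion satisfies*
$$\bar k\ge\frac{2\log M}{2\pi+\log(1+\kappa(\Phi))}.$$
*For each $\delta>0$ and all large $M$, there is a basis with $\kappa(\Phi)\le M^\delta$ and $\bar k\le2/\delta+3$.*

*Proof.* Let $\kappa=\kappa(\Phi)$ and normalise $\Phi$. Put
$$Q_t(w)=\kappa w^{-2}\sum_{i:\ t\in S_i,\ |S_i|\le w}|S_i|^2 .$$
Apply Lemma 4.1 with $B=\{i:|S_i|>w\}$. Since there are at least $M$ functions,
$$\int_1^M\#\{t:Q_t(w)\le1\}\,\frac{dw}w\le\pi\sum_i|S_i| .$$

Let node $t$ lie in $k_t$ supports. As a function of $\log w$, the quantity $\log^+Q_t(w)$ starts at zero. It jumps up by at most $\log(1+\kappa)$ for each of these supports, and it decreases at rate two while $Q_t>1$. So $\{w:Q_t(w)>1\}$ has measure at most $\frac12k_t\log(1+\kappa)$ under $dw/w$.

Summing over $1\le t\le M$ gives
$$M\log M\le\big(\pi+\tfrac12\log(1+\kappa)\big)\sum_i|S_i| .$$
Let $x\le M$ denote the claimed lower bound. Each $\varphi_i$ is active on at least $|S_i|+1$ cells. Hence $n\bar k\ge Mx+M\ge nx$.

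For the construction put $m=\lfloor2/\delta\rfloor+1$ and $\varepsilon=1/(2m)$. Let $h_l$ be the largest power of two not exceeding $n^{1-l/m}$. Define $I_lf$ to agree with $f$ at the multiples of $h_l$, to be affine on the first $\lceil\varepsilon h_l\rceil$ cells after each multiple, and to be constant from there to the next multiple. By (1), $E(I_lf)\le E(f)/\varepsilon$.

Level $l$ consists of the trapezoids $I_l\mathbf 1_{\{t\}}$, where $t$ is a multiple of $h_l$ but not of $h_{l-1}$. There are $M$ functions in all. Each level has at most two active functions on a ramp and one elsewhere. Thus
$$\bar k\le m+1+m\varepsilon+o(1)\le2/\delta+3 .$$

Given $f$, set $f^{(0)}=f$ and $f^{(l)}=f^{(l-1)}-I_lf^{(l-1)}$. Then $f^{(l)}$ vanishes at the multiples of $h_l$, $E(f^{(l)})\le C_mE(f)$, and $f^{(m)}=0$. So $f=\sum_lI_lf^{(l-1)}$ is an expansion in our family. By (1), the terms of level $l$ have total energy at most
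$$(2/\varepsilon)(h_{l-1}/h_l)^2E(f^{(l-1)})\le C_m'n^{2/m}E(f).$$
The overlap is at most $2m$. The normalised basis therefore has condition number $O(n^{2/m})$, and $2/m<\delta$. ∎

## 5 The cost of local Zig-Zag algorithms

### 5.1 Setting and results

**Assumption 5.1.** The horizon $T$ and the end points are fixed. The drift $b$ is smooth, and $V=(b^2+b')/2$, $V'$ and $V''$ are bounded.

This covers the sine drift used as a benchmark by Bierkens et al. (2021). Constants $c,C>0$ may depend on $T$ and $b$.

We return to the time scale $[0,T]$ and take a basis with $\int\varphi_i'^2=1$. The matrix $K=(\int\varphi_i'\varphi_j')$ is then the normalised matrix of Section 2. Let $X^\xi$ be the line between the end points plus $\sum_i\xi_i\varphi_i$. In these coordinates, the truncated bridge of Bierkens et al. (2021) has law $\mu\propto e^{-\psi}$, where
$$\psi(\xi)=\tfrac12\xi^\top K\xi+\int_0^TV(X^\xi).$$
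The density of $\mu$ with respect to $\mathcal N(0,K^{-1})$ lies between $c$ and $C$.

Given speeds $s_i>0$, coefficient $i$ moves with velocity $s_i\sigma_i$. Its sign $\sigma_i$ flips at rate
$$\lambda_i(\xi,\sigma)=\tfrac12s_i\big(\sigma_i\partial_i\psi(\xi)+\gamma_i(\xi)\big).$$
Here $\gamma_i\ge|\partial_i\psi|$ is any continuous, $\mu$-integrable function. Exact gradients correspond to $\gamma_i=|\partial_i\psi|$. An unbiased estimator $\widetilde\partial_i\psi$ corresponds to $\gamma_i=\mathbb E_U|\widetilde\partial_i\psi|$, and refreshment adds to $\gamma_i$. The process starts from $\mu$ with independent uniform signs.

Call a run of length $\tau$ *effective* if
$$\operatorname{Var}\Big(\frac1\tau\int_0^\tau f(\xi_t)\,dt\Big)\le\frac14\operatorname{Var}_\mu f\qquad\text{for all }f\in L^2(\mu).$$
Let $R_i=\frac12\tau s_i\mathbb E_\mu\gamma_i$ be the expected number of flips of coefficient $i$. The local algorithm redraws $|N_i|$ clocks at each such flip.

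**Theorem 5.2.** *Under Assumption 5.1, the following hold for large $M$, for every basis, all speeds and rates as above, and every effective run.*

*(a) If the overlap is at most a fixed $k\ge2$, then $\max_iR_i\ge c_kM^{4/k}/\log M$.*

*(b) $\sum_iR_i|N_i|\ge cM\log M$.*

*(c) If $\sum_iR_i\le M(\log M)^A$ for a fixed $A\ge0$, then $\bar k\ge(1-o(1))\log_3\log M$.*

For the upper bounds we use the one-point estimator of Bierkens et al. (2021), with refreshment:
$$\widetilde\partial_i\psi=(K\xi)_i+|\operatorname{supp}\varphi_i|\,\varphi_i(U)V'(X^\xi_U),\qquad\gamma_i=1+\mathbb E_U|\widetilde\partial_i\psi|. \tag{14}$$
Here $U$ is uniform on $\operatorname{supp}\varphi_i$, and $|\operatorname{supp}\varphi_i|$ is its length.

**Theorem 5.3.** *Under Assumption 5.1 and with the rates (14), there are effective runs with the following properties.*

*(a) For the basis of Theorem 3.1(b) and equal speeds, $\max_iR_i\le C_kM^{4/k}$.*

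*(b) For the Faber–Schauder basis and equal speeds, $\sum_iR_i|N_i|\le CM\log M$.*

*(c) For a hierarchy of hat functions with overlap $O(\log\log M)$ and suitable speeds, $\sum_iR_i\le CM$.*

*The same bounds hold when $R_i$ counts proposed events, thinned from rates $s_i(|(K\xi)_i|+C)$.*

Both proofs use a forward–backward martingale estimate of the type introduced by Lyons and Zheng (1988). Let $F_i$ flip $\sigma_i$, let $\mathcal L$ be the generator, and define
$$\mathcal Sg=\sum_i\tfrac12s_i\gamma_i\,(g\circ F_i-g),\qquad\mathcal D(g)=-\mathbb E[g\,\mathcal Sg].$$
Norms without a subscript are $L^2$ norms in stationarity.

**Lemma 5.4.** *For bounded measurable $g$,*
$$\Big\|\int_0^t\mathcal Sg\Big\|\le\sqrt{2t\mathcal D(g)}.$$
*For smooth $g$ of compact support, $\big\|\int_0^t\mathcal Lg\big\|\le2\|g\|+\sqrt{2t\mathcal D(g)}$.*

The proof is in Appendix A.

### 5.2 Lower bounds

*Proof of Theorem 5.2.* The variable $\eta=(K\xi)_i$ is standard normal under $\mathcal N(0,K^{-1})$, and $\partial_i\eta=1$. Integration by parts gives
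$$\mathbb E_\mu\gamma_i\ge\mathbb E_\mu[\tanh(\eta)\,\partial_i\psi]=\mathbb E_\mu\operatorname{sech}^2\eta\ge c.$$
Hence $R_i\ge c\tau s_i$.

Let $f=p\cdot\xi$. In an effective run, the $L^2$ distance between $f(\xi_0)$ and the time average of $f$ is at least $\frac12(\operatorname{Var}_\mu f)^{1/2}$. Therefore
$$p^\top K^{-1}p\le C\sup_{t\le\tau}\Big\|\int_0^t\sum_is_ip_i\sigma_i\Big\|^2. \tag{15}$$
The right side is at most $C\tau^2\sum_is_i^2p_i^2$. In the notation of Section 4, $p^\top K^{-1}p=\|\zeta\|_*^2$ when $p_i=\langle\zeta,\varphi_i\rangle$. So (12) holds with $\alpha_i=CR_i$.

**(a)** Let $B$ be the set of $i$ with $\|V''\|_\infty\int\varphi_i^2>1/2$. We have $\int\varphi_i^2\le|\operatorname{supp}\varphi_i|^2$ and $\sum_i|\operatorname{supp}\varphi_i|\le kT$. Hence $|B|\le Ck$.

For $i\notin B$ we have $1/2\le\partial_{ii}\psi\le3/2$. The conditional density of $\xi_i$ given the other coefficients is then at most $\sqrt{3/(4\pi)}$. Consequently $\partial_i\psi$ has a density bounded by one. For $\varepsilon>0$ it follows that
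$$\mathbb E\frac1{\gamma_i+\varepsilon}\le1+2\log(1+1/\varepsilon),\qquad\mathbb E\frac{\varepsilon^2}{(\gamma_i+\varepsilon)^2}\le2\varepsilon .$$

Let $p$ vanish on $B$ and put $g=\sum_ip_i\sigma_i/(\gamma_i+\varepsilon)$. Then
$$\sum_is_ip_i\sigma_i=-\mathcal Sg+\sum_is_ip_i\sigma_i\frac{\varepsilon}{\gamma_i+\varepsilon},\qquad\mathcal D(g)\le\sum_is_ip_i^2\,\mathbb E\frac1{\gamma_i+\varepsilon}.$$
Take $a=\tau\max_is_i$ and $\varepsilon=1/a$. In (15), bound the first term by Lemma 5.4 and the second by $\tau$ times its norm. This gives
$$p^\top K^{-1}p\le Ca\log(2+a)\,|p|^2$$
on a subspace of codimension $|B|$.

So $K$ has at most $|B|$ eigenvalues below $1/\kappa$, where $\kappa=\max(1,Ca\log(2+a))$. Theorem 3.1(a) gives $\kappa\ge c_kM^{4/k}$. The claim follows because $\max_iR_i\ge ca$.

**(b)** Work in mesh units, and let $W$ have columns $\alpha_i\varphi_i$. Then (12) reads $\Delta^{-1}\preceq WW^\top$. The eigenvalues of $\Delta^{-1/2}$ are $1/(2\sin(\pi j/2n))\ge n/(\pi j)$. The triangle inequality for the nuclear norm and (13) give
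$$\frac n\pi\log M\le\operatorname{tr}\Delta^{-1/2}\le\operatorname{tr}(WW^\top)^{1/2}\le\sum_i\alpha_i|S_i| .$$
The restrictions to $S_i$ of the functions indexed by $N_i$ span $\mathbb R^{S_i}$. Thus $|N_i|\ge|S_i|$, which proves (b).

**(c)** We may assume $\bar k\le\log M$. Put $z_i=\max(\alpha_i,|S_i|)$ and $\Lambda=(\log M)^{A+2}$. Then $\sum_iz_i\le M\Lambda$ for large $M$, and only $o(M)$ nodes lie in more than $\Lambda$ supports.

Let $\Lambda^2\le w\le M^{1/3}$ and $B=\{i:z_i>w^3\}$, so that $|B|+1\le2M\Lambda/w^3$. Consider a node that lies in at most $\Lambda$ supports and in no $S_i$ with $w<z_i\le w^3$. At this node the sum in Lemma 4.1 is at most $\Lambda w^4$. The number of such nodes is therefore at most
$$2\pi M\Lambda^{3/2}/w\le2\pi M/\sqrt\Lambda=o(M).$$

Hence, uniformly in $w$, the supports with $z_i\in(w,w^3]$ cover $(1-o(1))M$ nodes. The values $w=\Lambda^{2\cdot3^m}$ give $(1-o(1))\log_3\log M$ disjoint ranges of this form. Summing over them proves (c). ∎

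### 5.3 Matching upper bounds

The next argument follows the hypocoercive method used for the Zig-Zag process by Andrieu et al. (2021). We need a version whose constants do not deteriorate when the speeds differ widely.

**Proposition 5.5.** *Under Assumption 5.1, suppose that*

*(i) $s_i\ge1$ and $K\succeq\operatorname{diag}(1/s_i)$;*

*(ii) on each cell, the sum of $s_i\int_0^T\varphi_i^2$ over the active functions is at most $A$;*

*(iii) $1\le\gamma_i\le|\partial_i\psi|+A$.*

*Then every run of length $\tau\ge C(A,T,b)$ is effective.*

*Proof.* For $\chi\in C_c^\infty(\mathbb R^M)$ put
$$f=\mathcal G\chi:=\sum_is_i(\partial_i\psi\,\partial_i\chi-\partial_{ii}\chi),$$
$$I_1=\sum_is_i\mathbb E(\partial_i\chi)^2,\qquad I_2=\sum_{i,j}s_is_j\mathbb E(\partial_{ij}\chi)^2 .$$
The Gaussian Poincaré inequality, (i) and the bounds on the density of $\mu$ give $\operatorname{Var}_\mu\chi\le CI_1$. Since $I_1=\mathbb E[\chi f]$ and $\mathbb Ef=0$, we obtain $I_1\le C\|f\|^2$.

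With $u_i=s_i\partial_i\chi$, Bochner's identity reads
$$\|f\|^2=I_2+\mathbb E[u^\top\nabla^2\psi\,u].$$
Cauchy–Schwarz on each cell and (ii) give $\int(\sum_iu_i\varphi_i)^2\le A\sum_iu_i^2/s_i$. The last term in Bochner's identity is therefore at least $-A\|V''\|_\infty I_1$. Thus $I_2\le C\|f\|^2$.

Define
$$g_1=\sum_i\sigma_i\partial_i\chi,\qquad g_2=\sum_{i<j}\frac{s_i+s_j}{s_i\gamma_i+s_j\gamma_j}\,\sigma_i\sigma_j\,\partial_{ij}\chi .$$
The transport part of $\mathcal Lg_1$ is $\sum_is_i\partial_{ii}\chi-\mathcal Sg_2$. Its jump part is $-\sum_is_i\partial_i\psi\,\partial_i\chi+\mathcal Sg_1$. Hence
$$f=-\mathcal Lg_1+\mathcal Sg_1-\mathcal Sg_2. \tag{16}$$

Because $s_i,\gamma_i\ge1$, we have $\|g_1\|^2\le I_1$ and
$$\mathcal D(g_2)\le\sum_{i<j}(s_i+s_j)\mathbb E(\partial_{ij}\chi)^2\le I_2.$$
For smooth $v$ of compact support, integration by parts gives
$$\mathbb E[(\partial_i\psi)^2v^2]\le2\mathbb E[\partial_{ii}\psi\,v^2]+4\mathbb E(\partial_iv)^2.$$
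Here $\partial_{ii}\psi\le C$. Taking $v=\partial_i\chi$ and using (iii),
$$\mathcal D(g_1)=\sum_is_i\mathbb E[\gamma_i(\partial_i\chi)^2]\le C(I_1+I_2).$$

Now (16) and Lemma 5.4 yield $\|\int_0^\tau f\|\le C(1+\sqrt\tau)\|f\|$. The operator $\mathcal G$ has a smooth potential, so it is essentially self-adjoint on $C_c^\infty$ (Bakry, Gentil and Ledoux 2014, Section 3.2). It also has a spectral gap. The functions $\mathcal G\chi$ are therefore dense among the centred functions in $L^2(\mu)$, and the estimate extends to all of these. ∎

*Proof of Theorem 5.3.* The second term of the estimator in (14) is bounded by $T^{3/2}\|V'\|_\infty$. So (iii) holds, and $s_i(|(K\xi)_i|+C)$ is a valid thinning rate with mean at most $Cs_i$. Once (i) and (ii) are checked, Proposition 5.5 gives an effective run with $R_i\le Cs_i$, proposals included. We use that a normalised hat of half-width $\omega$ has $\int\varphi^2=\omega^2/3$.

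**(a)** Take $s_i=12n^{4/k}$, so that (i) holds. Every hat has $\int\varphi^2\le T^2n^{-4/k}$. For odd $k\ge3$, the normalised indicators have $\int\varphi^2\le T^2n^{2/k-2}\le T^2n^{-4/k}$. So (ii) holds with $A=12kT^2$.

**(b)** Take $s_i=1$. Then $K=I$, and the sum in (ii) is at most $T^2$. Each function has at most $N$ strict ancestors, so $\sum_i|N_i|\le(2N+1)M$.

**(c)** Let $d_0=0$ and
$$d_{m+1}=\min\big(N+1,\ d_m+1+\lfloor d_m/3\rfloor\big).$$
This sequence reaches $N+1$ in $O(\log N)$ steps. Take the hierarchy with spacings $2^{d_m}$, whose overlap is thus $O(\log\log M)$.

Give the level of spacing $2^{d_m}$ the speed $\beta^2/4$, where $\beta=2^{d_{m+1}-d_m}$. Then (i) follows from (2). On this level $s_i\int\varphi_i^2=(T2^{d_{m+1}}/n)^2/12$, so the sum in (ii) is at most $T^2$. The level has fewer than $n2^{-d_m}$ functions, each of speed at most $2^{2d_m/3}$. Hence
$$\sum_is_i\le n\sum_m2^{-d_m/3}\le5n.\qquad∎$$

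**Remark 5.6.** In case (c), each thinning rate involves at most three coefficients. The fully local algorithm then reads $O(M\log\log M)$ coefficients in an effective run. In the Faber–Schauder basis, (15) forces $R_i\ge c$ for every $i$. Each evaluation of (14) reads $N+1$ coefficients there, so the total is at least $cM\log M$ for all speeds. This comparison assumes that the estimator is evaluated at every proposed event, and it omits the cost of the event queue.

## 6 Conclusions

At fixed overlap $k$, no linear expansion of the discretised bridge has condition number of smaller order than $M^{4/k}$, and simple hierarchical bases attain this order. Under Assumption 5.1, the Faber–Schauder basis is optimal up to constants for the clock updates of the local Zig-Zag algorithm. For the fully local algorithm, tuning the speeds allows the overlap to fall from order $\log M$ to order $\log\log M$ with $O(M)$ events, and no further.

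Several questions remain open.

(a) Theorem 5.2(a) concerns the busiest coefficient. The optimal exponent for the *total* number of flips, at fixed overlap and with free speeds, is not determined here.

(b) Effective runs must average every observable, although the lower bounds use only linear ones. A sampler tuned to a single observable may be cheaper.

(c) The handover argument treats scalar paths in one time dimension. We do not know the corresponding exponent for multivariate bridges or for random fields.

## Appendix A. Proof of Lemma 5.4

A trajectory on $[0,t]$ is specified by its initial state, its flip times and the flipped indices. Its density is proportional to
$$e^{-\psi(\xi_0)}\prod_{\text{flips}}\lambda_i\cdot\exp\Big(-\int_0^t\sum_i\lambda_i\Big).$$
Reverse time and negate all signs. This preserves Lebesgue measure on the parameters, and it preserves each factor $\lambda_i$ at a flip. Moreover,
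$$\sum_i\lambda_i(\xi,\sigma)-\sum_i\lambda_i(\xi,-\sigma)=\frac{d\psi}{dt}$$
along the trajectory, so the density is unchanged. The reversed process $(\xi_{t-\cdot},\sigma_{t-\cdot})$ therefore flips $\sigma_i$ at rate $\lambda_i(\xi,-\sigma)$.

Let $\mathcal M$ be the sum of the jumps of $g$ at the flips, minus its compensator $\int_0^t\sum_i\lambda_i(g\circ F_i-g)$. Let $\mathcal M^*$ be the same quantity for the reversed process. Both are terminal values of martingales, with
$$\|\mathcal M\|^2=\|\mathcal M^*\|^2=t\sum_i\mathbb E\big[\tfrac12s_i\gamma_i(g\circ F_i-g)^2\big]=2t\mathcal D(g).$$
The jumps cancel in their sum, leaving $\mathcal M+\mathcal M^*=-2\int_0^t\mathcal Sg$. This proves the first bound. The second follows from
$$\int_0^t\mathcal Lg=g(\xi_t,\sigma_t)-g(\xi_0,\sigma_0)-\mathcal M.\qquad∎$$

## Appendix B. Exactness of the dependency graph

**Proposition B.1.** *Let $V$ be smooth and not a polynomial, and let $\Phi$ be a basis. Then $\partial_{ij}\psi$ vanishes identically if and only if $\varphi_i$ and $\varphi_j$ are active on no common cell.*

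*Proof.* We have $\partial_{ij}\psi=K_{ij}+\int\varphi_i\varphi_jV''(X^\xi)$, which gives sufficiency.

Conversely, suppose that the integral is constant as a function of the nodal values. Parametrise a cell by $r\in[0,1]$ and let $w(r)$ be the product $\varphi_i\varphi_j$ on it. For an interior cell with end values $x,y$, apply $\partial_x\partial_y^{m+1}$ and set $y=x$. This gives
$$V^{(m+4)}(x)\int_0^1w(r)\,r^{m+1}(1-r)\,dr=0$$
for all $x$ and all $m\ge0$. Hence $w=0$.

The two boundary cells depend on different variables, so each contributes a constant. On the first, $w=\theta r^2$ for some $\theta$. If $\theta\ne0$, then $\int_0^zy^2V''(X_0+y)\,dy$ is proportional to $z^3$. This makes $V''$ constant, a contradiction. The last cell is treated in the same way. ∎
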